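\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\PR}{\mathbf{Pr}}

\begin{document}

\title{\LARGE \bf A Short Proof of the Robustness Threshold for Random $k$-Partite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Moradi Shahrivar, Pirani and Sundaram: for fixed $r$ and $k$, a random $k$-partite graph with equal parts has the same sharp threshold for $r$-robustness as for minimum degree at least $r$. We condition on a maximal set of nodes that obstructs robustness. This reveals nothing about the edges inside the set, so a small obstruction is very likely to contain a node of degree less than $r$. A rough Chernoff bound excludes large obstructions, and the threshold is then read off from the degree distribution of one node. We also recover the same authors' growth rates for the robustness of random $k$-partite graphs and for the algebraic connectivity of random interdependent networks, which hold when the inter-layer edge probability exceeds the threshold by a fixed factor greater than one.
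\end{abstract}

\section{Introduction}
A network is $r$-robust if, among any two disjoint nonempty sets of nodes, one has a member with at least $r$ neighbors outside its own set. This property underlies consensus algorithms that tolerate adversarial nodes using only local information \cite{LeBlanc}. It is in general far more demanding than minimum degree $r$. Nevertheless, the two properties have a common threshold in Erd\H{o}s--R\'enyi graphs \cite{ZFS} and in certain random intersection graphs \cite{ZYG}. Moradi Shahrivar, Pirani and Sundaram \cite{MPS,MPSj} proved that the same is true of random $k$-partite graphs, and drew consequences for interdependent networks with arbitrary layers. The bipartite case was later obtained again by Ma and Olshevsky \cite{MO}.

The proofs in \cite{ZFS} and \cite{MPS} take a union bound over all sets containing up to half of the nodes. For small sets this bound has no room to spare, since it must detect the $\ln\ln n$ term of the threshold. Both proofs therefore estimate binomial sums precisely, expand the result in a series, and maximize over the size of the set. Benjamini, Haber, Krivelevich and Lubetzky \cite{BHKL} take another route in their study of the isoperimetric constant of the Erd\H{o}s--R\'enyi process. They count large sets, and they show that a small set with small boundary has a node with no neighbor in the set. For the latter step they first prove that small subgraphs are sparse and that nodes of low degree are far apart.

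In this paper, we treat the small sets without counting them and without such structural estimates. Call a set \emph{unreachable} if each of its nodes has fewer than $r$ neighbors outside it. Unions of unreachable sets are unreachable. Hence at most one small set is maximal among the unreachable sets containing up to half of the nodes. Whether a given set is this maximal one does not depend on the edges inside it. Conditionally on being maximal, the set therefore has a sparse random interior, and any specified node in it is likely to have no neighbor there. Such a node has degree less than $r$.

This argument makes no use of the location of the threshold. It shows that, for fixed $r$, robustness and minimum degree at least $r$ are asymptotically the same event whenever the expected degree tends to infinity, including inside the threshold window. The full proof of the threshold theorem is in Section~\ref{sec:rob}. Sections~\ref{sec:general}, \ref{sec:unbounded} and~\ref{sec:alg} recover the other theorems of \cite{MPS} and are not needed for it.

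Several ingredients are borrowed. Conditioning on an extremal set is a familiar device: for $r=1$ it is the idea behind the description of a random graph outside its giant component \cite[Ch.~5]{JLR}. To our knowledge it has not previously been applied to $r$-robustness. The Chernoff estimate for large sets is standard, and a close version appears in \cite[Lemma~2.5]{BHKL}. The count of possible boundary edges, the use of independent degrees within one layer, and the passage from isoperimetry to algebraic connectivity follow \cite{MPS}; we include their proofs.

\section{Graph Definitions and Background}
Let $G=(V,E)$ be an undirected graph on $N\ge2$ nodes, with minimum degree $d_{min}$ and maximum degree $d_{max}$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. The \emph{isoperimetric constant} is
\[
i(G)=\min_{1\le |S|\le N/2}\frac{|\partial S|}{|S|},
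\]
and single nodes show that $i(G)\le d_{min}$. The \emph{algebraic connectivity} $\lambda_2(G)$ is the second smallest eigenvalue of the Laplacian matrix. In Section~\ref{sec:alg} only, we use the Cheeger inequalities \cite{Mohar}: for a connected graph on $N\ge4$ nodes,
\begin{equation}\label{eq:cheeger}
\frac{i(G)^2}{2d_{max}}\le\lambda_2(G)\le 2i(G).
\end{equation}
The threshold theorem requires the inequality $\binom Nm\le(eN/m)^m$ and one Chernoff bound \cite[Theorem~4.5]{MU}: if $X$ is binomial and $\mathbb E[X]\ge\mu$, then
\begin{equation}\label{eq:chernoff}
\PR(X\le\mu/2)\le e^{-\mu/8}.
\end{equation}

\subsection{$r$-Robustness of Networks}
\begin{definition}[\cite{LeBlanc}]
Let $r$ be a positive integer. A set $S\subseteq V$ is \emph{$r$-reachable} if some node of $S$ has at least $r$ neighbors in $V\setminus S$. Otherwise we call it \emph{unreachable}, with $r$ understood. The graph is \emph{$r$-robust} if it does not contain two disjoint nonempty unreachable sets.
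\end{definition}

The \emph{robustness parameter} is the largest $r$ for which the graph is $r$-robust. Adding edges cannot decrease it. A graph that is not $r$-robust has a nonempty unreachable set of size at most $N/2$, namely the smaller of two disjoint ones.

\begin{lem}\label{lem:basic}
In any graph on at least two nodes:
\begin{enumerate}
\item[(a)] the union of two unreachable sets is unreachable;
\item[(b)] an unreachable set $S$ satisfies $|\partial S|\le(r-1)|S|$;
\item[(c)] $r$-robustness implies $d_{min}\ge r$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Enlarging a set cannot increase the number of outside neighbors of a node already in it, which gives (a). Summing over the nodes of $S$ gives (b). For (c), if $v$ has degree less than $r$, then fewer than $r$ edges join $\{v\}$ to $V\setminus\{v\}$, and so both sets are unreachable.
\end{IEEEproof}

\section{Random Interdependent Networks}
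\begin{definition}
Let $k\ge2$, and let $V$ be the union of disjoint \emph{layers} $V_1,\dots,V_k$, each with $n$ nodes. The \emph{random $k$-partite graph} $G_p$ joins each pair of nodes in different layers independently with probability $p$. A \emph{random interdependent network with Bernoulli interconnections} is obtained by adding to $G_p$ a graph $G_j$ on each layer $V_j$. The graphs $G_1,\dots,G_k$ are independent of $G_p$ and may have any joint distribution.
\end{definition}

Throughout, we write
\[
N=kn,\qquad d=(k-1)np
\]
for the number of nodes and the expected degree in $G_p$. Note that $pN\le2d$. Unless stated otherwise, limits are taken as $n\to\infty$ with $k$ fixed and $p=p(n)$. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to one.

Let $S$ be a set of $m$ nodes, of which $s_j$ lie in $V_j$. In $G_p$, the variable $|\partial S|$ is binomial. Since $\sum_j s_j^2\ge m^2/k$, its mean satisfies
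\begin{equation}\label{eq:mean}
\mathbb E|\partial S|=p\sum_{j=1}^k s_j\big((k-1)n-m+s_j\big)\ge dm\Big(1-\frac mN\Big).
\end{equation}

\section{Robustness of Random Interdependent Networks}\label{sec:rob}
We use the same notion of threshold as \cite{MPS}.

\begin{definition}\label{def:threshold}
A function $t(n)=g(n)/n$, with $g(n)\to\infty$, is a \emph{threshold} for a property if the following holds for every $x=x(n)$ with $x\to\infty$ and $x=o(g(n))$: the property holds a.a.s.\ for $p=(g(n)+x)/n$, and fails a.a.s.\ for $p=(g(n)-x)/n$.
\end{definition}

\begin{thm}[{\cite[Theorem~1]{MPS}}]\label{thm:main}
Fix integers $r\ge1$ and $k\ge2$. In the random $k$-partite graph $G_p$, the function
\[
t(n)=\frac{\ln n+(r-1)\ln\ln n}{(k-1)n}
\]
is a threshold both for $r$-robustness and for the property $d_{min}\ge r$.
\end{thm}

The proof rests on two lemmas, one for small sets and one for large sets. Call a set \emph{maximal} if it is maximal under inclusion among the nonempty unreachable sets of size at most $N/2$. Every graph that is not $r$-robust has a maximal set.

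\begin{lem}\label{lem:small}
For every $p$, every $r\ge1$ and every $0<\ell\le N/4$, the graph $G_p$ satisfies
\[
\PR\big(d_{min}\ge r\text{ and some maximal set has size at most }\ell\big)\le p\ell .
\]
\end{lem}

\begin{IEEEproof}
For each set $U$ with $1\le|U|\le\ell$, fix a node $v_U\in U$ in advance. Let $M_U$ be the event that $U$ is maximal, and let $A_U$ be the event that $v_U$ has a neighbor in $U$. Then $\PR(A_U)\le p\ell$.

\emph{The events $M_U$ are pairwise disjoint.} If $M_U$ and $M_W$ both occur, then $U\cup W$ is unreachable by Lemma~\ref{lem:basic}(a) and has size at most $2\ell\le N/2$. Maximality gives $U=U\cup W=W$.

\emph{The events $M_U$ and $A_U$ are independent.} The event $M_U$ is determined by the boundaries $\partial T$ of the sets $T\supseteq U$, and no edge of such a boundary has both endpoints in $U$. The event $A_U$ is determined by the pairs of nodes inside $U$.

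If $M_U$ occurs, then $v_U$ has fewer than $r$ neighbors outside $U$, so $d_{min}\ge r$ forces $A_U$. The probability in question is therefore at most
\[
\sum_U\PR(M_U\cap A_U)=\sum_U\PR(M_U)\,\PR(A_U)\le p\ell\sum_U\PR(M_U)\le p\ell .
\]
\end{IEEEproof}

\begin{lem}\label{lem:large}
Let $d>0$. With probability at least $1-6d^2e^{-d/16}$, every set $S$ in $G_p$ with $N/d^2<|S|\le N/2$ satisfies $|\partial S|>d|S|/4$.
\end{lem}

\begin{IEEEproof}
Let $N/d^2<m\le N/2$. A set $S$ of size $m$ has $\mathbb E|\partial S|\ge dm/2$ by \eqref{eq:mean}, so $\PR(|\partial S|\le dm/4)\le e^{-dm/16}$ by \eqref{eq:chernoff}. There are at most $(eN/m)^m\le(ed^2)^m$ such sets. Thus the failure probability is at most $\sum_{m\ge1}\beta^m$, where $\beta=ed^2e^{-d/16}$. This sum is at most $2\beta$ if $\beta\le1/2$, and otherwise $2\beta$ bounds the probability trivially. Finally, $2e<6$.
\end{IEEEproof}

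Together, the lemmas reduce robustness to minimum degree.

\begin{proposition}\label{prop:compare}
For all $n\ge1$, $k\ge2$ and $p$, and every integer $r$ with $1\le r\le d/4$,
\[
\PR\big(G_p\text{ has }d_{min}\ge r\text{ but is not }r\text{-robust}\big)\le\frac2d+6d^2e^{-d/16}.
\]
\end{proposition}

\begin{IEEEproof}
Put $\ell=N/d^2$, which is at most $N/4$ because $d\ge4$. Suppose that $G_p$ is not $r$-robust, and let $U$ be a maximal set. By Lemma~\ref{lem:basic}(b), $|\partial U|\le d|U|/4$. Hence either the conclusion of Lemma~\ref{lem:large} fails, or $|U|\le\ell$. By Lemma~\ref{lem:small}, the second alternative occurs together with $d_{min}\ge r$ with probability at most $p\ell\le2/d$.
\end{IEEEproof}

It remains to locate the threshold for the minimum degree.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $p=t(n)\pm x/n$ with $x$ as in Definition~\ref{def:threshold}, we have
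\[
d=\ln n+(r-1)\ln\ln n\pm(k-1)x\sim\ln n .
\]
By Lemma~\ref{lem:basic}(c) and Proposition~\ref{prop:compare}, the probabilities of $r$-robustness and of $d_{min}\ge r$ differ by $o(1)$. It suffices to consider the latter.

Let $q$ be the probability that a given node has degree less than $r$. Since $r$ is fixed, $np^2\to0$ and $d\sim\ln n$,
\[
q=\sum_{j=0}^{r-1}\binom{(k-1)n}{j}p^j(1-p)^{(k-1)n-j}
\sim\frac{d^{r-1}e^{-d}}{(r-1)!}\sim\frac{e^{\mp(k-1)x}}{(r-1)!\,n}.
\]
Above the threshold, $\PR(d_{min}<r)\le knq\to0$. Below it, $nq\to\infty$. The degrees of the nodes in $V_1$ depend on disjoint sets of pairs and are thus independent, so $\PR(d_{min}\ge r)\le(1-q)^n\le e^{-nq}\to0$.
\end{IEEEproof}

\begin{remark}
The bound in Proposition~\ref{prop:compare} depends on $d$ alone. Taking $n=1$ and $k=N\to\infty$, it applies to the Erd\H{o}s--R\'enyi graph on $N$ nodes. For fixed $r$ and $c$ and $p=(\ln N+(r-1)\ln\ln N+c)/N$, that graph has $d_{min}\ge r$ with probability tending to $\exp(-e^{-c}/(r-1)!)$ \cite{ER}. Its probability of being $r$-robust therefore has the same limit, which refines the threshold in \cite{ZFS}.
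\end{remark}

\subsection{General Random Interdependent Networks}\label{sec:general}
As in \cite{MPS}, the positive half of Theorem~\ref{thm:main} extends to arbitrary layers.

\begin{corollary}
Fix $r\ge1$ and $k\ge2$, and suppose that $d\ge\ln n+(r-1)\ln\ln n+y$ with $y\to\infty$. Then any random interdependent network with Bernoulli interconnections is $r$-robust a.a.s.
\end{corollary}

\begin{IEEEproof}
Delete the edges within the layers. Then delete inter-layer edges independently so as to lower the expected degree to $\ln n+(r-1)\ln\ln n+\min\{y,\ln\ln n\}$. The remaining graph is $r$-robust a.a.s.\ by Theorem~\ref{thm:main}, and restoring the edges preserves this.
\end{IEEEproof}

\subsection{Unbounded Robustness in Random Interdependent Networks}\label{sec:unbounded}
The isoperimetric constant played no part in the proof of Theorem~\ref{thm:main}. The lower bounds on it in \cite{MPS} can still be recovered, by supplementing Lemma~\ref{lem:large} with a standard count of the small sets. We give this count in the Appendix.

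\begin{lem}\label{lem:iso}
Fix $k\ge2$ and consider $G_p$.
\begin{enumerate}
\item[(a)] If $\limsup_{n\to\infty}(\ln n)/d<1$, then there is a constant $\alpha>0$ such that a.a.s.
\[
\alpha d\le i(G_p)\le d_{min}\le d_{max}\le ed .
\]
\item[(b)] If $r\ge1$ is fixed and $d=\ln n+(r-1)\ln\ln n+y$, with $y\to\infty$ and $y=o(\ln n)$, then $i(G_p)>r-1$ a.a.s.
\end{enumerate}
\end{lem}

Part (b) contains \cite[Lemma~2]{MPS} and is recorded only for completeness. Part (a) gives the growth rate of the robustness parameter.

\begin{thm}[{\cite[Theorem~2]{MPS}}]
Fix $k\ge2$ and suppose that $\limsup_{n\to\infty}\frac{\ln n}{(k-1)np}<1$. Then the isoperimetric constant and the robustness parameter of $G_p$ are both $\Theta(np)$ a.a.s.
\end{thm}

\begin{IEEEproof}
Assume the inequalities of Lemma~\ref{lem:iso}(a), and let $r=\lceil i(G_p)\rceil$. Since $i(G_p)>r-1$, Lemma~\ref{lem:basic}(b) rules out nonempty unreachable sets of size at most $N/2$, so $G_p$ is $r$-robust. By Lemma~\ref{lem:basic}(c), the robustness parameter is at most $d_{min}$. Both quantities thus lie between $\alpha d$ and $ed$.
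\end{IEEEproof}

\section{Algebraic Connectivity of Random Interdependent Networks}\label{sec:alg}
In the same range of $p$, the inter-layer edges determine the order of the algebraic connectivity, whatever the layers may be.

\begin{thm}[{\cite[Theorem~3]{MPS}}]
Fix $k\ge2$, and let $G$ be a random interdependent network with Bernoulli interconnections. If $\limsup_{n\to\infty}\frac{\ln n}{(k-1)np}<1$, then $\lambda_2(G)=\Theta(np)$ a.a.s.
\end{thm}

\begin{IEEEproof}
Adding an edge adds a positive semidefinite matrix to the Laplacian, so $\lambda_2(G_p)\le\lambda_2(G)$. Every edge of $G$ leaving $V_1$ belongs to $G_p$, and $|V_1|=n\le N/2$. By \eqref{eq:cheeger} and Lemma~\ref{lem:iso}(a), a.a.s.
\[
\frac{\alpha^2d}{2e}\le\lambda_2(G_p)\le\lambda_2(G)\le\frac{2|\partial V_1|}{n}\le2d_{max}(G_p)\le2ed .
\]
\end{IEEEproof}

\section{Summary and Future Work}
We proved the $r$-robustness threshold for random $k$-partite graphs by conditioning on a maximal unreachable set. The only calculation that depends on the location of the threshold concerns the degree of a single node. Lemma~\ref{lem:small} uses nothing about $G_p$ except that its edges are independent and have probability at most $p$. It is therefore available for unequal layers and unequal edge probabilities, where it would need to be paired with a suitable estimate for large sets. Models with dependent edges, such as random intersection graphs, would require a replacement for the independence step.

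\appendices
\section{Proof of Lemma~\ref{lem:iso}}
Here we use two further Chernoff bounds \cite[Theorems~4.4 and~4.5]{MU}. Let $h(a)=1-a+a\ln a$, with $h(0)=1$. If $X$ is binomial, $\mathbb E[X]\ge\mu$ and $0\le a<1$, then
\begin{equation}\label{eq:chernoff2}
\PR(X\le a\mu)\le e^{-h(a)\mu},\qquad \PR\big(X\ge e\,\mathbb E[X]\big)\le e^{-\mathbb E[X]}.
\end{equation}

\begin{IEEEproof}
In both parts $d\to\infty$. Put $d'=d-1/d$, and let $0\le a\le1/4$. By \eqref{eq:mean}, a set $S$ of size $m\le N/d^2$ has $\mathbb E|\partial S|\ge d'm$, and there are at most $N^m$ sets of this size. Applying \eqref{eq:chernoff2} to these sets and Lemma~\ref{lem:large} to the larger ones gives
\[
\PR\big(i(G_p)\le ad'\big)\le o(1)+\sum_{m\ge1}\gamma^m,\qquad\text{where }\gamma=Ne^{-h(a)d'} .
\]
Thus $i(G_p)>ad'$ a.a.s.\ whenever $\gamma\to0$.

For (a), choose $\eta>0$ such that $d'\ge(1+2\eta)\ln n$ for all large $n$. Since $h(a)\to1$ as $a\to0$, there is a constant $a\in(0,1/4]$ with $h(a)(1+2\eta)\ge1+\eta$. Then $\gamma\le kn^{-\eta}\to0$, and we may take $\alpha=a/2$. The second bound in \eqref{eq:chernoff2} gives $\PR(d_{max}\ge ed)\le Ne^{-d}\to0$.

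For (b), take $a=(r-1)/d'$, which is at most $1/4$ for large $n$. Then
\[
\gamma=Ne^{-d'}\Big(\frac{ed'}{r-1}\Big)^{r-1}=O\big(ne^{-d}d^{r-1}\big)=O(e^{-y})\to0,
\]
where the factor with exponent $r-1$ is read as $1$ when $r=1$.
\end{IEEEproof}

\end{document}
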